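# On the cohesion and separability attainable by hierarchical clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A good clustering has compact clusters that lie far from each other. Laber and Batista [2024] proved that, in metric spaces, average-link reconciles these two goals up to a factor $O(\log n)$ when the separation of two clusters is their average distance. We determine how much separability a cohesive hierarchy can have.

Every finite metric space admits a hierarchical clustering, computable in polynomial time, with two properties. For every $k$, its $k$-clustering is a constant approximation for the maximum diameter. Moreover, between any two of these $k$ clusters, only an $O(\varepsilon^2)$ fraction of the pairs are closer than $\varepsilon$ times the maximum diameter, for all $\varepsilon>0$. The constants are universal, and the bound $\varepsilon^2$ is tight already on the line.

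Consequently, cohesion and separability are compatible up to a constant factor when separation is measured by the average, the median, or any power mean with exponent $p>-2$. They are not compatible for $p\le -2$, and there the same hierarchy attains the optimal worst-case loss.

## 1 Introduction

A clustering is usually judged by two requirements: points in the same cluster should be close (*cohesion*), and points in different clusters should be far apart (*separability*). A hierarchical clustering of a set $\mathcal X$ of $n$ points is a sequence $(\mathcal C^n,\dots,\mathcal C^1)$, where $\mathcal C^k$ is a partition of $\mathcal X$ into $k$ clusters and $\mathcal C^{k-1}$ arises from $\mathcal C^k$ by merging two of them. Ideally, every $\mathcal C^k$ meets both requirements.

Laber and Batista [2024] asked how close the classical linkage methods come to this ideal. They compared the largest diameter of a cluster with the smallest average distance between two clusters. For average-link this ratio is $O(\log n)$ and can be $\Omega(\log n/\log\log n)$. For complete-linkage and single-linkage it can be $\Omega(\sqrt n)$ and $\Omega(n)$, respectively.

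Two questions remain. The first is whether a loss that grows with $n$ is inherent to hierarchies. The second concerns the criterion. A large average distance is a weak certificate of separation, since it can be produced by a minority of the pairs while most pairs nearly coincide. The minimum distance has no such defect, but it conflicts with cohesion, as $n$ equally spaced points on a line show. What, then, is the strongest form of separability that a cohesive hierarchy can always have?

### 1.1 Our results

Let $(\mathcal X,d)$ be a metric space with $n\ge2$ points. We write $\texttt{max-diam}(\mathcal C)$ for the largest diameter of a cluster in $\mathcal C$, and $\mathrm{OPT}(k)$ for its minimum over all $k$-clusterings. For disjoint clusters $A$ and $A'$, let
$$\texttt{close}_s(A,A'):=|\{(x,y)\in A\times A' : d(x,y)\le s\}|.$$

Our main result (Theorem 3.2) gives a universal constant $c$ and a polynomial-time construction of a hierarchy such that, for all $k\ge2$, all distinct $A,A'\in\mathcal C^k$ and all $\varepsilon>0$,
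$$\texttt{max-diam}(\mathcal C^k)\le c\cdot \mathrm{OPT}(k)\qquad\text{and}\qquad \texttt{close}_{\varepsilon\cdot \mathrm{OPT}(k-1)}(A,A')\le c\,\varepsilon^2|A||A'|. \tag{1}$$
Since $\mathrm{OPT}(k-1)\ge \mathrm{OPT}(k)$, all but an $\alpha$ fraction of the distances between any two clusters are $\Omega(\sqrt\alpha)\cdot\texttt{max-diam}(\mathcal C^k)$. No assumption is made on the dimension or on the sizes of the clusters. The factor $\varepsilon^2$ cannot be improved, even for a single 2-clustering on the line (Theorem 3.4).

Next, we apply (1) to a whole range of criteria. For $p\in[-\infty,\infty)$, let
$$M_p(A,A'):=\Big(\frac1{|A||A'|}\sum_{x\in A}\sum_{y\in A'}d(x,y)^p\Big)^{1/p},$$
where $M_0$ is the geometric mean and $M_{-\infty}$ is the minimum. Define
$$\texttt{sep}_p(\mathcal C):=\min_{A\ne A'\in\mathcal C}M_p(A,A')\qquad\text{and}\qquad \texttt{cs-ratio}_p(\mathcal C):=\frac{\texttt{max-diam}(\mathcal C)}{\texttt{sep}_p(\mathcal C)}.$$
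The case $p=1$ is the criterion $\texttt{cs-ratio}_{\tt DM}$ of Laber and Batista, and $p=-\infty$ is the reciprocal of the Dunn index [Dunn, 1974; Bezdek and Pal, 1998]. We show that the best worst-case value of $\texttt{cs-ratio}_p$ has the order of
$$\phi_p(n):=\begin{cases}1 & \text{if } p>-2,\\ \sqrt{\log n} & \text{if } p=-2,\\ n^{1+2/p} & \text{if } p<-2.\end{cases}$$
One hierarchy attains it for all $p$ and $k$. For $p>-2$, this hierarchy is also a constant approximation for $\texttt{cs-ratio}_p$ on every instance.

Finally, we consider $\texttt{sep}_{\tt av}(\mathcal C)$, the mean of $M_1(A,A')$ over all pairs of clusters. The table compares our worst-case approximation factors with those that Laber and Batista proved for average-link.

| Criterion | Average-link | This paper |
|---|---|---|
| $\texttt{cs-ratio}_{\tt DM}$ | $O(\log n)$ and $\Omega(\log n/\log\log n)$ | $O(1)$ |
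| $\texttt{max-diam}$ | $\Omega(k)$ | $O(1)$ |
| $\texttt{sep}_{\tt av}$ | $O(k+\log n)$ | $O(k)$, optimal for cohesive methods |

### 1.2 Related work

**Linkage methods.** Besides Laber and Batista [2024], bounds on the cohesion of linkage methods appear in [Dasgupta and Long, 2005; Arutyunova et al., 2021; Dasgupta and Laber, 2024]. Single-linkage, complete-linkage and average-link can all lose a factor $\Omega(k)$ for the maximum diameter.

**Constant approximations.** Charikar et al. [2004] and Dasgupta and Long [2005] build hierarchies that satisfy the first inequality in (1) with $c=8$. They do not address separability. For a single prescribed $k$, Aamand et al. [2023] build a constant approximation for the diameter in which the average distance from each point to each other cluster is $\Omega(\texttt{max-diam})$. This gives $\texttt{cs-ratio}_1=O(1)$ for that $k$. Their clusterings need not be nested, and their guarantee concerns averages only. We use their device of selecting centers in decreasing order of ball size.

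**Ultrametric embeddings.** The closest result to the second inequality in (1) is the $O(1/\sqrt\varepsilon)$ scaling distortion theorem of Abraham, Bartal and Neiman [2015]. They recursively split a set $Y$ into two parts so that an $O(\varepsilon^2)$ fraction of the cut pairs are closer than $\varepsilon\cdot\mathrm{diam}(Y)$. The exponent 2 and the three regimes of $\phi_p$ already appear in their work. Their bound concerns two *sibling* clusters, and they make no comparison with $\mathrm{OPT}(k)$. Ours holds for every two clusters of every $\mathcal C^k$, including small clusters on opposite sides of a much older cut, which is the main difficulty. It implies their ultrametric theorem (Section 4).

**Dyadic cubes.** Nested partitions with thin boundaries are a standard tool in harmonic analysis [Christ, 1990; David and Mattila, 2000; Hytönen and Tapiola, 2014], where the constants depend on the dimension. We borrow Christ's way of defining cubes through parents, and the idea of stopping when the density drops, as in corona decompositions [David and Semmes, 1993]. We also use region growing [Leighton and Rao, 1999].

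## 2 Preliminaries

We write $B(x,r)$ for the closed ball in $\mathcal X$, $m(x,r):=|B(x,r)|$ for its size, and $N(Y,r)$ for the set of points within distance $r$ of $Y$. A partition *separates* two points if they lie in different parts.

Two standard facts will be used. The first follows by selecting disjoint balls greedily, in decreasing order of radius.

**Proposition 2.1 (Vitali).** *A finite family of balls has a disjoint subfamily such that each ball of the family lies in $B(x,3r)$ for some selected ball $B(x,r)$.*

**Proposition 2.2 (Hardy–Littlewood).** *Consider $M$ real numbers and an interval $I$. Every $t\in I$ outside a set of measure at most $|I|/4$ has the following property: for all $s>0$, at most $24Ms/|I|$ of the numbers lie in $[t-s,t+s]$.*

This is the maximal inequality $|\{t:\sup_s \nu([t-s,t+s])/2s>\alpha\}|\le3\nu(\mathbb R)/\alpha$ [Rudin, 1987, Theorem 7.4], applied to the counting measure with $\alpha=12M/|I|$.

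Throughout the text, $\delta>0$ is a small absolute constant and
$$K:=1000,\quad \lambda:=\delta^{-10},\quad D:=\lambda^4,\quad \ell:=\lceil\log_2 2D\rceil,\quad L:=200K^5\ell,\quad \rho_i:=\lambda^i .$$
Since $L=O(\log(1/\delta))$, we can fix $\delta$ so that each of the finitely many polynomial expressions in $K$ and $L$ that occur below is less than $\delta^{-1/2}$. We use this without further mention.

We rescale $d$ so that the smallest distance is $\rho_1$, and let $h$ be the least integer with $\rho_h\ge\mathrm{diam}(\mathcal X)$. The integers $0,\dots,h$ are called *levels*.

## 3 Cohesion and separability

### 3.1 The main theorem

The core of the paper is the following statement about scales. Its proof occupies Sections 5 and 6.

**Theorem 3.1.** *There is an absolute constant $c_1$ for which the following holds. One can compute in polynomial time partitions $\mathcal P_0,\dots,\mathcal P_h$, each refining the next, where $\mathcal P_0$ consists of singletons and $\mathcal P_h=\{\mathcal X\}$, such that for every $i$:*

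*(a) each cluster of $\mathcal P_i$ has diameter at most $2\delta^{-2}\rho_i$;*

*(b) one can choose a point in each cluster of $\mathcal P_i$ so that the chosen points are more than $\rho_i$ apart;*

*(c) $\texttt{close}_s(A,A')\le c_1(s/\rho_i)^2|A||A'|$ for all distinct $A,A'\in\mathcal P_i$ and all $s>0$.*

To obtain a hierarchy, it suffices to fill in the missing merges.

**Theorem 3.2.** *There is an absolute constant $c$ such that every finite metric space has a hierarchical clustering, computable in polynomial time, that satisfies (1) for all $k\ge 2$, all distinct $A,A'\in\mathcal C^k$ and all $\varepsilon>0$.*

*Proof.* Pass from each $\mathcal P_i$ to $\mathcal P_{i+1}$ by merging two clusters at a time, in any order. Let $1\le k<n$ and choose $i$ with $|\mathcal P_{i+1}|\le k<|\mathcal P_i|$. By (b), $\mathrm{OPT}(k)>\rho_i$. Since $\mathcal C^k$ refines $\mathcal P_{i+1}$,
$$\mathrm{OPT}(k)\le\texttt{max-diam}(\mathcal C^k)\le2\delta^{-2}\lambda\rho_i\le 2\delta^{-2}\lambda\, \mathrm{OPT}(k).$$
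The clusters of $\mathcal C^{k+1}$ are unions of clusters of $\mathcal P_i$. Both sides of (c) are additive in $A$ and in $A'$, so (c) holds for them as well. Taking $s=\varepsilon\,\mathrm{OPT}(k)\le2\delta^{-2}\lambda\varepsilon\rho_i$ gives the second inequality of (1) for $\mathcal C^{k+1}$. ∎

From now on, $\mathcal C^k$ refers to this hierarchy.

### 3.2 The $\texttt{cs-ratio}_p$ criteria

Integrating the tail bound in (1) controls every power mean. The hidden constants in this subsection depend only on $p$.

**Theorem 3.3.** *For every $p\in[-\infty,\infty)$ and $k\ge2$, we have $\texttt{sep}_p(\mathcal C^k)=\Omega(\mathrm{OPT}(k-1)/\phi_p(n))$ and hence*
$$\texttt{cs-ratio}_p(\mathcal C^k)=O(\phi_p(n))\cdot\frac{\mathrm{OPT}(k)}{\mathrm{OPT}(k-1)}=O(\phi_p(n)).$$
*Furthermore, every $k$-clustering has $\texttt{cs-ratio}_p\ge \mathrm{OPT}(k)/(3\,\mathrm{OPT}(k-1))$. Thus $\mathcal C^k$ is a constant approximation for $\texttt{cs-ratio}_p$ when $p>-2$.*

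*Proof.* Let $A\ne A'$ be clusters of $\mathcal C^k$ and let $Z:=\mathrm{OPT}(k-1)/d(x,y)$ for a uniformly random $(x,y)\in A\times A'$. By (1), $\Pr[Z\ge t]\le c/t^2$. Each pair has probability at least $1/n^2$, so $Z\le\sqrt c\,n$ always. This settles $p=-\infty$. For $a>0$,
$$E[Z^a]\le1+ca\int_1^{\sqrt c\,n}t^{a-3}\,dt .$$
This is $O(1)$ for $a<2$, $O(\log n)$ for $a=2$ and $O(n^{a-2})$ for $a>2$. Since $M_{-a}(A,A')=\mathrm{OPT}(k-1)/E[Z^a]^{1/a}$, the bound follows for $p<0$. For $p\ge0$, use $M_p\ge M_{-1}$.

Now let $\mathcal C$ be any $k$-clustering and let $\Delta:=\texttt{max-diam}(\mathcal C)\ge\mathrm{OPT}(k)$. Pick one point in each of its clusters. Two of these points share a cluster of an optimal $(k-1)$-clustering, so
$$\texttt{sep}_p(\mathcal C)\le2\Delta+\mathrm{OPT}(k-1). \tag{2}$$
The quotient $\Delta/(2\Delta+\mathrm{OPT}(k-1))$ increases with $\Delta$, so it is at least $\mathrm{OPT}(k)/(3\,\mathrm{OPT}(k-1))$. ∎

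Now we present an instance which shows that the factors $\varepsilon^2$ and $\phi_p(n)$ are tight, even when no hierarchy is required.

**Theorem 3.4.** *Let $\mathcal X=\{1,\dots,n\}\subset\mathbb R$, with $n\ge8$. Every 2-clustering $(A,A')$ satisfies*
$$\texttt{close}_s(A,A')\ge\frac{1}{128}\Big(\frac sn\Big)^2|A||A'|\qquad\text{for all } 4\le s\le n,$$
*and it has $\texttt{cs-ratio}_p=\Omega(\phi_p(n))$.*

*Proof.* Let $w:=\lfloor s/4\rfloor\ge s/8$ and split $\mathcal X$ into consecutive intervals with sizes in $[w,2w)$. Choose two uniform points $x_t,y_t$ in the $t$th interval, all choices being independent. If $t$ and $t'$ are drawn independently, with probabilities proportional to the sizes of the intervals, then $(x_t,y_{t'})$ is uniform on $\mathcal X^2$. Hence the sequence $x_1,y_1,x_2,y_2,\dots$ meets both clusters with probability at least $|A||A'|/n^2$.

In that event, two consecutive terms form a pair counted by $\texttt{close}_s(A,A')$. A given pair appears as consecutive terms with probability at most $2/w^2$. This proves the first claim.

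For $a\ge2$ and a uniform pair in $A\times A'$, it follows that
$$M_{-a}(A,A')^{-a}=\int_0^\infty a s^{-a-1}\Pr[d(x,y)\le s]\,ds\ge\frac{a}{128n^2}\int_4^n s^{1-a}\,ds .$$
Thus $M_{-2}=O(n/\sqrt{\log n})$, and $M_{-a}=O(n^{2/a})$ for $a>2$. Also, $M_{-\infty}=1$ and $M_p\le n$ for all $p$. The second claim follows because $\texttt{max-diam}\ge n/2-1$. ∎

## 4 Separability criteria

We first note that, for $p>-2$, Theorem 3.3 and inequality (2) show that $\mathcal C^k$ maximizes $\texttt{sep}_p$ up to a constant factor among all $k$-clusterings with $\texttt{max-diam}=O(\mathrm{OPT}(k))$.

We turn to $\texttt{sep}_{\tt av}$, whose maximum over all $k$-clusterings is denoted by $\mathrm{OPT}_{\tt SEP}(k)$. Laber and Batista [2024, Section 4] show that a method with bounded approximation for $\texttt{max-diam}$ cannot guarantee more than $O(\mathrm{OPT}_{\tt SEP}(k)/k)$. Our hierarchy reaches this limit.

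**Theorem 4.1.** *For every $k\ge2$, $\texttt{sep}_{\tt av}(\mathcal C^k)=\Omega(\mathrm{OPT}_{\tt SEP}(k)/k)$.*

*Proof.* Let $A\ne A'$ be clusters of $\mathcal C^k$. Averaging the triangle inequality gives $M_1(A,A')\le M_1(A,C)+M_1(C,A')$ for each other cluster $C$. So the sum of $M_1$ over all pairs of clusters is at least $(k-1)M_1(A,A')$, that is, $M_1(A,A')\le\frac k2\,\texttt{sep}_{\tt av}(\mathcal C^k)$. Considering the clusters of two farthest points, we get
$$\mathrm{OPT}_{\tt SEP}(k)\le\mathrm{diam}(\mathcal X)\le2\,\texttt{max-diam}(\mathcal C^k)+\tfrac k2\,\texttt{sep}_{\tt av}(\mathcal C^k).$$
By Theorem 3.3, $\texttt{max-diam}(\mathcal C^k)=O(\texttt{sep}_1(\mathcal C^k))=O(\texttt{sep}_{\tt av}(\mathcal C^k))$. ∎

The theorem of Abraham, Bartal and Neiman also follows from (1). Let $u(x,y)\ge d(x,y)$ be the diameter of the smallest cluster that contains $x$ and $y$; this is an ultrametric. When $A,A'\in\mathcal C^k$ are merged, $\mathrm{diam}(A\cup A')\le c\,\mathrm{OPT}(k-1)$. Hence only an $O(t^{-2})$ fraction of the pairs in $A\times A'$ have $u/d\ge t$. Summing over the merges gives the same bound for all pairs of $\mathcal X$.

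## 5 Building the partitions

We start with an overview. If the radius of a ball is chosen by Proposition 2.2, then the number of points within distance $s$ of its boundary is at most linear in $s$. The number of cut pairs of length at most $s$ is then at most quadratic.

The difficulty is nesting. Suppose that a boundary of level $b$ is rounded to the clusters of level $b-1$, then to those of level $b-2$, and so on. Each rounding may multiply the number of short cut pairs by a constant, and the exponent 2 is lost.

We therefore round a boundary only where the points around it are much sparser than they were at level $b$. There, the drop in density pays for the rounding. The rest of the boundary, which we call its *spine*, is either kept or erased, but never redrawn. Spines are small, so the boundaries of lower levels can be routed around them.

### 5.1 One partition per level

The *density* of $x$ at level $b$, and its maximum over a nearby ball, are
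$$\theta_b(x):=\frac{\max\{m(x,2K\rho_b),\ \delta^2m(x,K^5\rho_b)\}}{\rho_b}\qquad\text{and}\qquad\theta_b^{[a]}(x):=\max_{y\in B(x,a\rho_b)}\theta_b(y).$$
A point $x$ is *$b$-regular* if $m(x,100\rho_b)\le D\,m(x,2\rho_b)$. Let $R_b$ be the set of points within distance $\rho_b$ of a $b$-regular point.

The next lemma gives a radius $\sigma_b(x)$ down to which the neighborhood of $x$ stays dense. It also contracts the dense balls that reappear well below that radius. Its proof can be found in Appendix A.

**Lemma 5.1.** *For each level $b$ there are a 1-Lipschitz function $\sigma_b:\mathcal X\to[0,\rho_b/5]$ and a pseudometric $d_b$ on $\mathcal X$ such that:*

*(a) if $\sigma_b(x)\le r\le\rho_b/20$, then $m(x,4r)\ge\delta\,\theta_b(x)\,r$;*

*(b) $d_b\le d\le2d_b+\rho_b$;*

*(c) if $i<b$, $\sigma_b(x)>K^3\rho_i$ and $m(x,K^2\rho_i)>\sqrt\delta\,\theta_b^{[1]}(x)\rho_i$, then $d_b$ vanishes on $B(x,K^2\rho_i)$.*

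We will build a partition $\mathcal F_b$ for each $b<h$, whose parts are called *cells*. These partitions are not nested. The *margin* $\mathrm{mar}_b(x)$ is the distance from $x$ to the complement of its cell in $\mathcal F_b$. It is 1-Lipschitz, or identically $\infty$ if there is only one cell. For $i<b<h$, the *spine* of $\mathcal F_b$ at level $i$ is
$$S^b_i:=\{x:\ \sigma_b(x)\le K^3\rho_i\ \text{ and }\ \mathrm{mar}_b(x)\le K^4\rho_i\}.$$
Note that $S^b_0\subseteq S^b_1\subseteq\dots\subseteq S^b_{b-1}$.

Let $J_b(x)$ be the set of levels $i<b$ with $\rho_i<\sigma_b(x)<\rho_{i+2}$. It has at most two elements. The weight that will measure the cost of rounding near $x$ is
$$\omega_b(x):=\sum_{i\in J_b(x):\ \mathrm{mar}_b(x)\le K^5\rho_i}\frac1{\rho_i}.$$
Finally, a point $x$ is *deep* in a cell or cluster $A$ of level $b$ if $B(x,\rho_b)\subseteq A$.

The next lemma is proved in Appendix B.

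**Lemma 5.2.** *There are partitions $\mathcal F_0,\dots,\mathcal F_{h-1}$ with the following properties for every $b<h$.*

*(F1) Each cell has diameter at most $K\rho_b$ and has a deep point. Suppose that $\mathcal F_b$ separates $x$ and $y$, with $d(x,y)\le\rho_b$. Then either both cells have at least $m(x,\rho_b)/D$ deep points, or some $w\in\{x,y\}$ is not $b$-regular and its cell has at least $m(w,100\rho_b)$ deep points.*

*(F2) For all $Y\subseteq R_b$ and $s>0$,*
$$|\{x\in Y:\mathrm{mar}_b(x)\le s\}|\le Ls\,\frac{|N(Y,90\rho_b)|}{\rho_b}\qquad\text{and}\qquad\sum_{x\in Y}\omega_b(x)\le L\,\frac{|N(Y,90\rho_b)|}{\rho_b}.$$

*(F3) If $x$ is $b$-regular, $i<b$, $\sigma_b(x)>K^3\rho_i$ and $\mathrm{mar}_b(x)\le K^2\rho_i$, then $m(x,K^2\rho_i)\le\sqrt\delta\,\theta_b^{[1]}(x)\rho_i$.*

*(F4) If $1\le b<b'<h$ and $x\in S^b_{b-1}$ is within $3K^4\rho_b$ of $S^{b'}_b$, then $\mathrm{mar}_{b'}(x)>2\sqrt\lambda\,\rho_{b-1}$.*

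Applying (F2) to $Y=B(x,s)$ shows that
$$m(x,s)\le2L\,\theta_b(x)\,s\qquad\text{if $x$ is $b$-regular and }\mathrm{mar}_b(x)\le s\le\rho_b. \tag{3}$$

Let $S_i:=\bigcup_{b>i}S^b_i$. Link two points of $S_i$ if their distance is at most $K^5\rho_i$. The *components* of $S_i$ are the connected components of this graph.

**Lemma 5.3.** *Let $q\in S^b_i$ and $\tau:=m(q,K\rho_b)/\rho_b$.*

*(S1) Every $x\in B(q,\rho_b)$ is $b$-regular and has $\theta_b(x)\ge\tau$. Moreover, $m(q,4K^3\rho_i)\ge\delta\tau\rho_i$.*

*(S2) For each $s>0$, at most $L\tau s$ points of $B(q,\rho_b)$ have $\mathrm{mar}_b\le s$. The sum of $\omega_b$ over $B(q,\rho_b)$ is at most $L\tau$.*

*(S3) For $b'>b$, the distance from $q$ to $S^{b'}_i$ exceeds $\sqrt\lambda\,\rho_i$.*

*(S4) The component of $S_i$ that contains $q$ lies in $S^b_i\cap B(q,\delta^{-2}\rho_i/2)$.*

*Proof.* Lemma 5.1(a) with $r=\rho_b/20$ gives $m(q,\rho_b/5)\ge\delta\, m(q,2K\rho_b)/20$. For $x\in B(q,\rho_b)$, this implies $m(x,2\rho_b)\ge m(x,100\rho_b)/D$. We have $\theta_b(x)\ge\tau$ because $B(q,K\rho_b)\subseteq B(x,2K\rho_b)$. Taking $r=K^3\rho_i$ in Lemma 5.1(a) completes (S1). Item (S2) is (F2) for $Y=B(q,\rho_b)$.

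Suppose that (S3) fails. Then $q\in S^b_{b-1}$ is within $\rho_b$ of $S^{b'}_b$, and $\mathrm{mar}_{b'}(q)\le(K^4+\sqrt\lambda)\rho_i\le2\sqrt\lambda\rho_{b-1}$. This contradicts (F4).

By (S3), no link joins two different spines, so the component of $q$ lies in $S^b_i$. Suppose that a path of links from $q$ leaves $B(q,\delta^{-2}\rho_i/2)$. For each integer $a$ with $0\le a\le\delta^{-2}/(4K^5)$, take the first point of the path at distance at least $2aK^5\rho_i$ from $q$. These points are more than $K^5\rho_i$ apart, so the balls of radius $4K^3\rho_i$ around them are disjoint. By Lemma 5.1(a) and (S1), each ball has at least $\delta\tau\rho_i$ points, all with $\mathrm{mar}_b\le2K^4\rho_i$. Then (S2) gives $\delta^{-1}/(4K^5)\le2K^4L$, which is false. ∎

### 5.2 Nesting the partitions

We now build partitions $\mathcal Q_h,\dots,\mathcal Q_0$ and give each cluster of $\mathcal Q_i$, for $i<h$, a *parent* in $\mathcal Q_{i+1}$. A cluster need not be contained in its parent.

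Let $\Gamma$ be a component of $S_i$. We use the following terms.

- The *origin* of $\Gamma$ is the unique $b$ with $\Gamma\subseteq S^b_i$. We fix a point $q_\Gamma\in\Gamma$ and put $\tau_\Gamma:=m(q_\Gamma,K\rho_b)/\rho_b$.
- The *zone* $U(\Gamma)$ is the union of the cells of $\mathcal F_i$ that meet $N(\Gamma,K^4\rho_i)$. We say that it has level $i$ and origin $b$. It lies in $N(\Gamma,(K^4+K)\rho_i)$.
- An *anchor* of $C\in\mathcal Q_{i+1}$ is a point $x\in N(\Gamma,4K^4\rho_i)$ with $B(x,2K\rho_i)\subseteq C$. The cluster $C$ is *anchored at* $\Gamma$ if it has at least $\delta\tau_\Gamma\rho_i$ anchors.

**Algorithm 1.** Set $\mathcal Q_h:=\{\mathcal X\}$. For $i=h-1$ down to $0$, form $\mathcal Q_i$ as follows.

1. For each component $\Gamma$ of $S_i$ at which no cluster is anchored, make $U(\Gamma)$ a cluster.
2. For each other component $\Gamma$ and each $C$ anchored at $\Gamma$, create a cluster with parent $C$. It consists of $C\cap U(\Gamma)$ and all cells of $\mathcal F_i$ that lie in $C$ and meet $N(\Gamma,5K^4\rho_i)$. Then add all the remaining points of $U(\Gamma)$ to a single one of the clusters created for $\Gamma$.
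3. Make each unused cell of $\mathcal F_i$ a cluster.
4. Let each cluster from steps 1 and 3 take as parent any cluster of $\mathcal Q_{i+1}$ that it meets.

Distinct components are more than $K^5\rho_i$ apart, so they involve disjoint sets of cells.

**Lemma 5.4.** *The following hold for $i<h$.*

*(Q1) Each cluster of $\mathcal Q_i$ has diameter at most $\delta^{-2}\rho_i$, meets its parent, and has a deep point.*

*(Q2) Suppose that $\mathcal Q_i$ separates $u$ and $v$. If they lie in a common zone of level $i$, then $\mathcal Q_{i+1}$ separates them. Otherwise, $\mathcal F_i$ separates them.*

*(Q3) Suppose that $\mathcal Q_i$ separates $u$ and $v$, with $d(u,v)\le\rho_i$. Then either both clusters have at least $m(u,\rho_i)/D$ deep points, or one of them has at least $\lambda^3m(u,\rho_i)$ deep points.*

*(Q4) Suppose that the cell of $x$ in $\mathcal F_i$ lies in $C\in\mathcal Q_{i+1}$. Then the cluster of $x$ in $\mathcal Q_i$ has parent $C$, unless $x\in U(\Gamma)$ for a component $\Gamma$ at which $C$ is not anchored.*

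*Proof.* Items (Q2) and (Q4) are immediate from the algorithm.

Each cluster created for $\Gamma$ has at least $\delta\tau_\Gamma\rho_i$ deep points. In step 1, the points of $B(q_\Gamma,4K^3\rho_i)$ are deep, and (S1) applies. In step 2, every anchor $x$ of $C$ is deep, because each cell that meets $B(x,\rho_i)$ lies in $C$ and meets $N(\Gamma,5K^4\rho_i)$. Together with (F1) and (S4), this gives (Q1).

If $w\in U(\Gamma)$, then (S2) gives $m(w,100\rho_i)\le4K^4L\tau_\Gamma\rho_i\le\lambda\delta\tau_\Gamma\rho_i$. So the cluster of $w$ has at least $m(w,100\rho_i)/\lambda$ deep points. If $w$ lies in no zone, then its cluster contains its cell. Hence the first alternative of (F1) yields the first alternative of (Q3). Under the second alternative of (F1), the cluster of $w$ has at least $m(w,100\rho_i)/\lambda>D\,m(w,2\rho_i)/\lambda\ge\lambda^3m(u,\rho_i)$ deep points. ∎

For $i\le b$, let $\pi_{b,i}(x)\in\mathcal Q_b$ be the ancestor of the cluster of $\mathcal Q_i$ that contains $x$. Following parents and using (Q1), we find a point
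$$x'\in\pi_{b,i}(x)\qquad\text{with}\qquad d(x,x')\le2\delta^{-2}\rho_{b-1}\le\rho_b/10. \tag{4}$$
We call $x'$ a *lift* of $x$ from level $i$ to level $b$. It satisfies $\pi_{j,b}(x')=\pi_{j,i}(x)$ for all $j\ge b$.

The partitions of Theorem 3.1 are
$$\mathcal P_i:=\{\widehat C: C\in\mathcal Q_i\},\qquad\text{where }\widehat C:=\{x:\pi_{i,0}(x)=C\}.$$
They are nested, and $\mathcal P_0=\mathcal Q_0$ consists of singletons by (Q1). By (4), $\widehat C$ lies in $N(C,\rho_i/10)$ and **contains every deep point of $C$**. This proves parts (a) and (b) of the theorem.

## 6 On the separability of the partitions

In this section we prove Theorem 3.1(c). We first trace each boundary back to the level that created it. We then bound the number of short cut pairs in a ball in terms of the size of the ball. Finally, we use (Q3) to replace that size by the sizes of the two clusters.

### 6.1 Tracing boundaries

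If $\mathcal Q_i$ separates $u$ and $v$, let $\beta_i(u,v)$ be the least $b\ge i$ such that $u$ and $v$ do not lie in a common zone of level $b$. By (Q2), we have $b<h$, and both $\mathcal Q_b$ and $\mathcal F_b$ separate $u$ and $v$.

**Lemma 6.1.** *If $x\in S^b_i$ and $\mathcal Q_{i+1}$ separates $u,v\in B(x,\sqrt\lambda\rho_i)$, then $\beta_{i+1}(u,v)=b$. In particular, if $\mathcal Q_i$ separates two points $u,v$ of a zone of level $i$ and origin $b$, then $\beta_i(u,v)=b$.*

*Proof.* The second statement follows from the first by (Q2) and (S4). We prove the first by downward induction on $i$.

For $i<i'<b$ we have $x\in S^b_{i'}$, so $u$ and $v$ lie in a common zone of level $i'$. Thus $\mathcal Q_b$ separates them and $\beta_{i+1}(u,v)=\beta_b(u,v)$. Suppose that they also lie in a common zone of level $b$, with origin $b'$. By induction $\beta_b(u,v)=b'$, so $\mathcal F_{b'}$ separates them and $\mathrm{mar}_{b'}(x)\le\sqrt\lambda\rho_{b-1}$. But $x\in S^b_{b-1}$ is within $3K^4\rho_b$ of $S^{b'}_b$, which contradicts (F4). ∎

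Fix a level $j<h$. For $i\le j$, a point $u$ is a *border point of level $i$* if $\pi_{j,i}$ is not constant on $B(u,\rho_i)$. It is *exposed* if, in addition, $u\notin S_i$. A level $b>i$ is a *source* of $u$ if $B(u,\rho_{i+1})$ contains two points that are separated by $\mathcal Q_{i+1}$ and have $\beta_{i+1}=b$.

**Lemma 6.2.** *Let $u$ be a border point of level $i<j$.*

*(a) If $u$ is within $2K^4\rho_i$ of $S^b_i$, then $b$ is a source of $u$.*

*(b) If $b\le j$ is a source of $u$, then $u$ is within $\rho_b/10$ of an exposed point of level $b$.*

*Proof.* Take $v\in B(u,\rho_i)$ with $\pi_{j,i}(v)\ne\pi_{j,i}(u)$.

For (a), the lifts of $u$ and $v$ to level $i+1$ are separated by $\mathcal Q_{i+1}$. By (4), they lie in $B(u,\rho_{i+1})$ and within $\sqrt\lambda\rho_i$ of one point of $S^b_i$. So Lemma 6.1 applies.

For (b), let $u'$ and $v'$ be the lifts to level $b$. Then $d(u',v')\le\rho_b$, so $u'$ is a border point of level $b$. If $u'\in S_b$, then $B(u,\rho_{i+1})\subseteq B(u',K^4\rho_b)$ lies in a single zone of level $b$. This is impossible because $b$ is a source of $u$. ∎

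The next lemma says that the density drops at every exposed point.

**Lemma 6.3.** *Every exposed point $u$ of level $i<j$ has a source $b$ with the following properties.*

*(a) Either $b=i+1$, or $u$ is within $2K^4\rho_{i+1}$ of $S^b_{i+1}$.*

*(b) If $u$ is $b$-regular, then every $x\in B(u,K\rho_i)$ satisfies $i\in J_b(x)$, $\mathrm{mar}_b(x)\le K^5\rho_i$ and $\theta_i^{[K]}(x)\le\sqrt\delta\,\theta_b^{[2]}(x)$.*

*(c) If $u$ is not $b$-regular, then $b=i+1$ and every $x\in B(u,K\rho_i)$ satisfies $\theta_i^{[K]}(x)\le\lambda^{-3}\theta_b^{[2]}(x)$.*

*Proof.* We first find a source $b$ that satisfies (a) and
$$\mathrm{mar}_b(u)\le3K^4\rho_i,\qquad\sigma_b(u)>K^3\rho_i,\qquad m(u,4K\rho_i)\le\sqrt\delta\,\theta_b^{[1]}(u)\rho_i, \tag{5}$$
where the last inequality is required only if $u$ is $b$-regular.

Case 1) $\mathcal Q_{i+1}$ separates $u$ from some $w\in B(u,K^2\rho_i)$.

Let $b:=\beta_{i+1}(u,w)$. If $b>i+1$, then $u$ and $w$ lie in a common zone of level $i+1$, whose origin is $b$ by Lemma 6.1. This gives (a). Since $\mathcal F_b$ separates $u$ and $w$, we have $\mathrm{mar}_b(u)\le K^2\rho_i$. Since $u\notin S^b_i$, it follows that $\sigma_b(u)>K^3\rho_i$. The last inequality of (5) follows from (F3).

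Case 2) $B(u,K^2\rho_i)$ lies in a cluster $C\in\mathcal Q_{i+1}$.

Since $u$ is a border point, some point of $B(u,\rho_i)$ belongs to a cluster of $\mathcal Q_i$ whose parent is not $C$. The cell of that point lies in $C$. By (Q4), $u$ is within $2K^4\rho_i$ of a component $\Gamma$ at which $C$ is not anchored. Let $b$ be the origin of $\Gamma$. Then $b$ is a source by Lemma 6.2(a), property (a) holds, and $\mathrm{mar}_b(u)\le3K^4\rho_i$.

All points of $B(u,4K\rho_i)$ are anchors of $C$, so $m(u,4K\rho_i)<\delta\tau_\Gamma\rho_i\le\delta\theta_b(u)\rho_i$.

Suppose that $\sigma_b(u)\le K^3\rho_i$. Since $u\notin S^b_i$, we have $\mathrm{mar}_b(u)>K^4\rho_i$. By Lemma 6.1, a point of $B(u,K^4\rho_i)$ outside $C$ would be separated from $u$ by $\mathcal F_b$. Hence $B(u,K^4\rho_i)\subseteq C$, and all points of $B(u,4K^3\rho_i)$ are anchors of $C$. By Lemma 5.1(a) and (S1), there are at least $\delta\tau_\Gamma\rho_i$ of them, a contradiction. This proves (5).

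Now let $x\in B(u,K\rho_i)$. By the definition of the density,
$$\theta_i^{[K]}(x)\,\rho_i\le\max\{m(u,4K\rho_i),\ \delta^2m(u,2K^5\rho_i)\}. \tag{6}$$
Assume that $u$ is $b$-regular. Property (a) implies $\sigma_b(u)\le3K^4\rho_{i+1}$. With (5), this gives $i\in J_b(x)$ and $\mathrm{mar}_b(x)\le K^5\rho_i$. By (3), the second term in (6) is at most $4K^5L\delta^2\theta_b(u)\rho_i$. So both terms are at most $\sqrt\delta\,\theta_b^{[1]}(u)\rho_i\le\sqrt\delta\,\theta_b^{[2]}(x)\rho_i$, which proves (b).

If $u$ is not $b$-regular, then $b=i+1$ by (a) and (S1). The right side of (6) is at most $m(u,2\rho_b)<\theta_b(u)\rho_b/D=\lambda^{-3}\theta_b(u)\rho_i$, which proves (c). ∎

### 6.2 Counting short cut pairs

We assign a cost to the exposed points of each level and charge it to their sources. Each level receives at most half of its own cost in charges, so the total does not grow with the number of levels.

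**Lemma 6.4.** *There is an absolute constant $c_0\ge1$ with the following property. Let $j<h$, $z\in\mathcal X$, $r:=\delta^{-3}\rho_j$ and $0<s\le\rho_j$. Then the number of pairs $(x,y)$ separated by $\mathcal P_j$, with $x\in B(z,r)$ and $d(x,y)\le s$, is at most $c_0(s/\rho_j)^2\,m(z,3r)^2$.*

*Proof.* Put $W:=m(z,3r)$. For $i\le j$, let $E_i$ be the set of exposed points of level $i$ in $B(z,r+\rho_i)$, and define
$$X_i:=N(E_i,K\rho_i)\qquad\text{and}\qquad\Psi_i:=\sum_{x\in X_i}\frac{\theta_i^{[K]}(x)}{\rho_i}.$$
Then $\Psi_j\le W^2/\rho_j^2$. We need three observations.

First, let $u\in B(z,r+\rho_i)$ be a border point of level $i<j$ with a source $b\le j$. The exposed point given by Lemma 6.2(b) belongs to $E_b$. Hence
$$B(x,90\rho_b)\subseteq X_b\qquad\text{for all }x\in B(u,K\rho_i). \tag{7}$$

Second, if $Y\subseteq R_b$ and $N(Y,90\rho_b)\subseteq X_b$, then for all $t>0$,
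$$\sum_{x\in Y}\theta_b^{[2]}(x)\,\omega_b(x)\le L\Psi_b\qquad\text{and}\qquad\sum_{x\in Y:\ \mathrm{mar}_b(x)\le t}\theta_b^{[2]}(x)\le Lt\,\Psi_b. \tag{8}$$
To see this, apply (F2) to $\{x\in Y:\theta_b^{[2]}(x)>\alpha\}$. Its $90\rho_b$-neighborhood lies in $\{y\in X_b:\theta_b^{[K]}(y)>\alpha\}$. Then integrate over $\alpha>0$.

Third, by (S3), there is at most one $b^*>j$ for which $S^{b^*}_j$ meets $B(z,2r)$. If it exists, let $q$ be a point of this intersection and let $\tau$ be as in Lemma 5.3. Then $B(z,3r)\subseteq B(q,\rho_{b^*})$, and (S1) gives $\tau\le W/(\delta\rho_j)$. Otherwise, put $\tau:=0$.

**Claim.** $\sum_{i\le j}\Psi_i\le2\Psi_j+6K^5L^2\tau^2$.

*Proof of the claim.* For each $i<j$ and $x\in X_i$, choose $u\in E_i$ within $K\rho_i$ of $x$. Charge the term $\theta_i^{[K]}(x)/\rho_i$ to the source $b$ of $u$ given by Lemma 6.3. If $u$ is $b$-regular, then $x\in R_b$ and $1/\rho_i$ is one of the terms of $\omega_b(x)$.

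Let $b\le j$. By Lemma 6.3(b), (7) and (8), the charges to $b$ with $u$ regular add up to at most $\sqrt\delta L\Psi_b$. By Lemma 6.3(c) and (7), the other charges to $b$ add up to at most $\lambda^{-2}\Psi_b$. So $b$ receives at most $\Psi_b/2$.

Let $b>j$. Then $b>i+1$, so $u$ is $b$-regular and is within $2K^4\rho_j$ of $S^b_{i+1}\subseteq S^b_j$. Thus $b=b^*$. By (S2), $\theta_i^{[K]}(x)\le m(x,2K^5\rho_i)/\rho_i\le3K^5L\tau$, and the weights $\omega_b(x)$ add up to at most $L\tau$. So $b^*$ receives at most $3K^5L^2\tau^2$.

Altogether, $\sum_{i<j}\Psi_i\le\frac12\sum_{b\le j}\Psi_b+3K^5L^2\tau^2$, which proves the claim. □

We now count the pairs. If $s<\rho_1$, there are none. If $s>\rho_{j-1}$, there are at most $W^2\le\lambda^2(s/\rho_j)^2W^2$. Otherwise, choose $i\le j$ with $\rho_{i-2}<s\le\rho_{i-1}$.

Given a pair $(x,y)$, lift both points from level $0$ to level $i$. The two lifts are within $\rho_i$ of each other and have different images under $\pi_{j,i}$. So the lift $u$ of $x$ is a border point of level $i$, and $d(x,u)\le\rho_i/10$.

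Case 1) $u$ is exposed. Then $x\in X_i$, and there are at most $\theta_i(x)\rho_i$ choices for $y$. This gives at most $\rho_i^2\Psi_i$ pairs.

Case 2) $u\in S^b_i$ with $b>j$. Then $b=b^*$, and both $x$ and $y$ have $\mathrm{mar}_b\le2K^4\rho_i$. By (S2), this gives at most $(2K^4L\tau\rho_i)^2$ pairs.

Case 3) $u\in S^b_i$ with $b\le j$. Then $b$ is a source of $u$ by Lemma 6.2(a), so (7) applies. The point $x$ is $b$-regular and has $\mathrm{mar}_b(x)\le2K^4\rho_i$. By (3), there are at most $4K^4L\theta_b(x)\rho_i$ choices for $y$. By (8), this gives at most $8K^8L^2\rho_i^2\Psi_b$ pairs for each $b$.

By the claim, the total is at most an absolute constant times $\rho_i^2W^2/\rho_j^2$. The lemma follows because $\rho_i<\lambda^2s$. ∎

*Proof of Theorem 3.1(c).* Let $c_1:=2\lambda^{13}c_0$. We use induction on $i$. If $s>\rho_{i-1}$, the bound is trivial because $c_1\ge\lambda^2$. If $s<\rho_1$, there are no pairs. These two remarks cover $i=0$. So assume that $j:=i-1\ge0$ and $s\le\rho_j$, and put $r:=\delta^{-3}\rho_j$.

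Let $A\ne A'$ be clusters of $\mathcal P_i$. Consider the pairs $(G,G')$ of clusters of $\mathcal P_j$ with $G\subseteq A$, $G'\subseteq A'$ and $\texttt{close}_s(G,G')>0$. For each such pair, choose a *witness* $z\in G$ within distance $s$ of $G'$. We distinguish three cases.

Case 1) $|A\cap B(z,r/3)|\le|A|/\lambda^3$. By part (a), this ball contains every cluster of $\mathcal P_j$ that comes within distance $s$ of $G'$. So, for each fixed $G'$, the sizes of its partners $G$ in this case add up to at most $|A|/\lambda^3$. By induction, this case contributes at most
$$c_1(s/\rho_j)^2\lambda^{-3}|A||A'|=(c_1/\lambda)(s/\rho_i)^2|A||A'|.$$

Case 2) $|A'\cap B(z,r/3)|\le|A'|/\lambda^3$. The ball also contains every cluster of $\mathcal P_j$ that comes within distance $s$ of $G$. Fixing $G$ instead of $G'$, we get the same bound.

Case 3) Neither inequality holds. Let $Z$ be a maximal set of witnesses of this case whose balls $B(z,r/3)$ are disjoint. Then $|Z|\le\lambda^3$, and each cluster $G$ of this case lies in $B(z,r)$ for some $z\in Z$.

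Fix $z\in Z$. Lift $z$, and a point of $A'$ within distance $s$ of it, from level $0$ to level $i$. We obtain points $u,v$ in the clusters of $\mathcal Q_i$ that correspond to $A$ and $A'$, with $d(u,v)\le\rho_i$ and $B(z,3r)\subseteq B(u,\rho_i)$.

In the present case, $\lambda^3m(u,\rho_i)>\max\{|A|,|A'|\}$. Since $A$ and $A'$ contain the deep points of those clusters, the second alternative of (Q3) is impossible. The first alternative gives $m(z,3r)\le D\min\{|A|,|A'|\}$. By Lemma 6.4, this case contributes at most
$$\lambda^3c_0(s/\rho_j)^2D^2|A||A'|=(c_1/2)(s/\rho_i)^2|A||A'|.$$

Since $2/\lambda+1/2\le1$, the induction is complete. The running time is justified at the end of Appendix B. ∎

**Limitations.** The constant $c$ given by the proof is extremely large. The results determine what is attainable asymptotically, and they do not yield a practical replacement for average-link. The construction is not a linkage method, and it relies on the triangle inequality throughout.

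## References

- A. Aamand, J. Y. Chen, A. Liu, S. Silwal, P. Sukprasert, A. Vakilian and F. Zhang. Constant approximation for individual preference stable clustering. *NeurIPS*, 2023. arXiv:2309.16840.
- I. Abraham, Y. Bartal and O. Neiman. Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. *SIAM J. Comput.*, 2015. arXiv:cs/0610003.
- A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt and J. Wargalla. Upper and lower bounds for complete linkage in general metric spaces. *APPROX/RANDOM*, 2021.
- J. C. Bezdek and N. R. Pal. Some new indexes of cluster validity. *IEEE Trans. Syst. Man Cybern. B*, 1998.
- M. Charikar, C. Chekuri, T. Feder and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.*, 2004.
- M. Christ. A T(b) theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.*, 1990.
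- S. Dasgupta and E. S. Laber. New bounds on the cohesion of complete-link and other linkage methods for agglomerative clustering. *ICML*, 2024. arXiv:2405.00937.
- S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 2005.
- G. David and P. Mattila. Removable sets for Lipschitz harmonic functions in the plane. *Rev. Mat. Iberoam.*, 2000.
- G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.
- J. C. Dunn. Well-separated clusters and optimal fuzzy partitions. *J. Cybernetics*, 1974.
- T. Hytönen and O. Tapiola. Almost Lipschitz-continuous wavelets in metric spaces via a new randomization of dyadic cubes. *J. Approx. Theory*, 2014. arXiv:1310.2047.
- E. S. Laber and M. Batista. On the cohesion and separability of average-link for hierarchical agglomerative clustering. 2024. arXiv:2411.05097.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
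- W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

## A Proof of Lemma 5.1

We omit the index $b$ from $\rho$, $\theta$ and $\sigma$.

**The function $\sigma$.** Call $(z,r)$ *thin* if $r\le\rho/10$ is an integer power of 2 and $m(z,2r)\le\delta\theta(z)r$. There are finitely many thin pairs, since $m(z,2r)\ge1$. For each of them, Proposition 2.2 gives $t(z,r)\in[r,2r]$ such that, for every $s>0$, at most $24\delta\theta(z)s$ points $y\in B(z,2r)$ satisfy $|d(z,y)-t(z,r)|\le s$.

Define $\sigma(x)$ as the maximum of $0$ and of the values $t(z,r)-d(z,x)$ over all thin pairs. This function is 1-Lipschitz and at most $\rho/5$.

For (a), we may assume $r>0$. Take a power of two $r'\in(r,2r]$. The pair $(x,r')$ is not thin, since otherwise $\sigma(x)\ge r'>r$. Hence $m(x,4r)\ge m(x,2r')>\delta\theta(x)r$.

Suppose that $\sigma(x)=t(z,r)-d(z,x)>0$. Then every $y\in B(x,\sigma(x))$ has $t(z,r)-2\sigma(x)\le d(z,y)\le t(z,r)$. Therefore
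$$m(x,\sigma(x))\le48\,\delta\,\theta(z)\,\sigma(x),\qquad\text{where } d(x,z)\le\rho/5. \tag{9}$$

**The pseudometric $d_b$.** Call a ball $B(x,K^2\rho_i)$ a *clump* if it satisfies the hypothesis of (c). Thus a clump $B(x,r)$ has $\sigma(x)>Kr$ and contains more than $\sqrt\delta\,\theta^{[1]}(x)r/K^2$ points.

A step between two points costs $0$ if they lie in a common clump, and costs their distance otherwise. Let $d_b$ be the resulting shortest-path pseudometric. Then (c) and $d_b\le d$ are immediate.

Consider a point $y$ with $s:=\sigma(y)>0$, and let $z$ be given by (9) for $y$. If a clump $B(x,r)$ meets $B(y,s/2)$, then $Kr<\sigma(x)\le3s/2+r$. So the clump lies in $B(y,s)$, and $\theta^{[1]}(x)\ge\theta(z)$. By (9), the radii in any disjoint family of such clumps add up to at most $48K^2\sqrt\delta\,s$. By Proposition 2.1, there are balls of total diameter at most $288K^2\sqrt\delta\,s\le s/10$ such that each of these clumps lies in one of them.

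Now take any path and cut it into consecutive segments, as follows. Let $y$ be the first point of the current segment.

- If $\sigma(y)=0$, then $y$ is in no clump. The segment is a single step, whose cost is its length.
- If $s=\sigma(y)>0$, the segment ends at the first point $y'$ with $d(y,y')>s/2$. Along it, the function $d(y,\cdot)$ goes from $0$ to $d(y,y')$. The steps inside clumps sweep a set of values of measure at most $s/10$, and each other step sweeps an interval no longer than its cost. So the segment costs at least $d(y,y')-s/10\ge d(y,y')/2$.

The last segment may be unfinished, in which case its endpoints are within $\rho/10$ of each other. Adding over the segments gives $d\le2d_b+\rho$. ∎

## B Proof of Lemma 5.2

We build $\mathcal F_b$ for $b=h-1,\dots,0$. The proofs of (S1)–(S3) for spines $S^{b'}_b$ with $b'>b$ use only the partitions of levels above $b$. So these properties are available when $\mathcal F_b$ is built. We measure all lengths in units of $\rho_b$, so that $\rho_b=1$, and "regular" means $b$-regular.

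### B.1 Carving blocks

Let $Z$ be a maximal set of regular points with pairwise distances larger than 20. We make two passes over $Z$, the first with $a=3$ and the second with $a=21$. When $z$ is processed, we choose $t\in[a,a+1]$ and *carve* all uncarved points $x$ with $d_b(z,x)\le t$, adding them to the *block* of $z$.

By Lemma 5.1(b), the first pass takes only points of $B(z,9)$ for each $z$. So the block of $z$ contains $B(z,3)$. It lies in $B(z,45)$, and all points of $R_b$ are eventually carved.

We now explain how $t$ is chosen. Let $g(u)$ be $m(z,2)$ plus the number of currently uncarved points with $d_b(z,x)\le u$. Since $z$ is regular, $g(a+1)\le2D\,m(z,2)\le2^\ell g(a)$. Hence some interval $[u,u+1/\ell]\subseteq[a,a+1]$ has $g(u+1/\ell)\le2g(u)$.

Let $I$ be the middle third of this interval, and let the *shell* $H$ consist of the uncarved points with $u<d_b(z,x)\le u+1/\ell$. For any choice of $t\in I$, the size $|H|\le g(u)$ is at most twice the final size of the block of $z$.

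For $b\ge1$, call $x$ *critical* if $\sigma_b(x)\le K^3\rho_{b-1}$ and, for some $b'>b$, the point $x$ is within $3K^4$ of $S^{b'}_b$ and has $\mathrm{mar}_{b'}(x)\le2\sqrt\lambda\rho_{b-1}$. For $b=0$, no point is critical. Writing $f(x):=|d_b(z,x)-t|$, we choose $t\in I$ so that:

- (T1) $|\{x\in H:f(x)\le s\}|\le72\ell|H|s$ for all $s>0$;
- (T2) $\sum_{x\in H}\ \sum_{i\in J_b(x):\,f(x)\le K^5\rho_i}1/\rho_i\le48K^5\ell|H|$;
- (T3) $f(x)>K^4\rho_{b-1}$ for every critical $x\in B(z,45)$.

**Claim.** Each of these conditions fails on at most a quarter of $I$.

*Proof of the claim.* For (T1), this is Proposition 2.2. For (T2), recall that $|J_b(x)|\le2$. So the mean of the left side over $t\in I$ is at most $12K^5\ell|H|$, and Markov's inequality applies.

For (T3), assume that $B(z,45)$ contains a critical point. By (S3), all such points have the same $b'$, and they are within $3K^4+90$ of one point $q\in S^{b'}_b$. Let $\tau:=m(q,K\rho_{b'})/\rho_{b'}$.

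For each such critical $x$, the ball $B(x,K^5)$ contains $B(q,4K^3)$. So (S1) gives $\theta_b(x)\ge\delta^3\tau$. By Lemma 5.1(a), the ball $B(x,4K^3\rho_{b-1})$ has at least $\delta^4\tau\rho_{b-1}$ points, all with $\mathrm{mar}_{b'}\le3\sqrt\lambda\rho_{b-1}$. By (S2), a maximal disjoint family of these balls has at most $3L\sqrt\lambda\,\delta^{-4}$ members.

Every critical point of $B(z,45)$ is within $8K^3\rho_{b-1}$ of the center of a member. Since $d_b\le d$, condition (T3) fails on a set of measure at most
$$3L\sqrt\lambda\,\delta^{-4}\cdot4K^4\lambda^{-1}=12K^4L\delta\le|I|/4.\qquad\square$$

### B.2 Forming the cells

Scan all points in non-increasing order of $m(\cdot,100)$. Make a point a *leader* if its distance to every earlier leader exceeds 300. The cells are formed as follows.

1. The cell of a leader $e$ receives all blocks that meet $B(e,102)$ and all uncarved points of $B(e,101)$. Blocks have diameter at most 90, so no conflict arises.
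2. Each other uncarved point $w$ joins a leader $e$ with $d(w,e)\le300$ and $m(e,100)\ge m(w,100)$.
3. Each remaining block is a cell by itself.

**(F1).** The cell of a leader $e$ contains $B(e,101)$ and lies in $B(e,300)$, so the points of $B(e,100)$ are deep in it. The points of $B(z,2)$ are deep in the cell that contains the block of $z$. This gives the first assertion.

Let $x$ and $y$ lie in different cells, with $d(x,y)\le1$. Suppose that both are carved, and let $z$ be the center of either block. Then $m(z,2)\ge m(z,100)/D\ge m(x,1)/D$, which is the first alternative.

Otherwise, one of the two points is assigned by rule 2. Indeed, suppose that one of them is an uncarved point of $B(e,101)$. The other is then in $B(e,102)$ but not in the cell of $e$, so it is uncarved and at distance more than 101 from every leader. A point $w$ assigned by rule 2 is not regular, and its cell has at least $m(w,100)$ deep points. This is the second alternative.

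**(F2).** Let $x\in R_b$ have $\mathrm{mar}_b(x)\le s<1/(3\ell)$, and take $y\in B(x,s)$ in another cell. The first carving that takes $x$ or $y$ takes exactly one of them. So, for this carving,
$$f(x)\le s\qquad\text{and}\qquad x\in H\subseteq B(z,45). \tag{10}$$
If $x\in Y$, then the block of $z$ lies in $N(Y,90)$.

Each center is processed twice, and the blocks are disjoint. So the shells of these carvings have total size at most $4|N(Y,90)|$. Adding (T1) over these carvings gives the first inequality of (F2), which is trivial for $s\ge1/(3\ell)$. Since $K^5\rho_i<1/(3\ell)$ for $i<b$, adding (T2) gives the second.

**(F3).** If the conclusion fails, then $d_b$ vanishes on $B(x,K^2\rho_i)\subseteq R_b$ by Lemma 5.1(c). This ball then lies in one block, which contradicts $\mathrm{mar}_b(x)\le K^2\rho_i$.

**(F4).** A point $x\in S^b_{b-1}$ that violates (F4) is critical. It is regular by (S1), whose proof uses only Lemma 5.1. Then (10) with $s=K^4\rho_{b-1}$ contradicts (T3). ∎

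### B.3 Running time

We assume that the distances are rational and take $1/\delta$ to be a power of 4. The number of levels and the number of thin pairs are polynomial in the input size, and $d_b$ is found by a shortest-path computation.

The property in Proposition 2.2 fails on a union of $O(M^2)$ explicit intervals, one for each run of consecutive numbers in sorted order. Likewise, (T2) and (T3) change their truth value at only polynomially many explicit values of $t$. The valid values have positive measure, so one of them is found by testing the midpoints between consecutive breakpoints.

Earlier radii $t$ affect later choices only through sets of points and levels, so bit lengths do not accumulate. All other steps, including Algorithm 1, are elementary operations on subsets of $\mathcal X$. Hence the construction is deterministic and runs in polynomial time.
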